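# Optimally Robust Conjugate Gaussian Process Regression with Signed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust and conjugate Gaussian processes (RCGPs) limit the effect of a single outlier without giving up closed forms. Once a fixed fraction $\varepsilon$ of the data is corrupted, however, their bias grows with the error of the prior mean and with the number of outputs. We show that conjugacy does not force this loss. We give a closed form update that costs as much as standard conditioning. Its truncated prediction error is, up to a constant factor, that of the exact posterior on uncorrupted data plus the unavoidable $\varepsilon^2\sigma^2$, where $\sigma$ is the noise level. This holds for every kernel, prior mean, design and number of outputs, and for every $\varepsilon<1/2$, with a constant depending only on $1-2\varepsilon$. The update lets an observation carry negative weight and so increase the posterior variance. We prove that this is necessary: no rule that assigns non-negative weights from the residual and the predictive variance satisfies our oracle inequality. Consequences include minimax rates for multi-output regression and a robust Kalman filter that needs neither stability nor observability.

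## 1 Introduction

Gaussian processes (GPs; Rasmussen and Williams, 2006) owe much of their popularity to one fact: under Gaussian noise, conditioning on data is linear algebra. The same fact underlies the Kalman filter. It also makes both methods fragile, since a posterior mean that is linear in the observations can be moved arbitrarily far by one of them. Altamirano et al. (2024) showed that closed forms and robustness can coexist. Their RCGP gives each observation a weight that decreases with its distance from the prior mean, and they prove that one outlier then has a bounded effect on the posterior.

This leaves open how accurate a conjugate method can be when outliers keep arriving. Suppose that each observation is replaced by an arbitrary value with probability $\varepsilon$ (Huber, 1964). In general, the best one can hope for is the error of the exact posterior on uncorrupted data, plus a squared bias of order $\varepsilon^2\sigma^2$ (Chen et al., 2018). RCGPs miss this target in two ways. Their bias is proportional to the error of the prior mean, and with $p$ outputs it grows like $\sqrt p$. We ask whether any conjugate method can reach the target.

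**Existing Work.** One line of work refines the RCGP weights. Duran-Martin et al. (2024) and Laplante et al. (2025) centre them at the current prediction, and Rooijakkers et al. (2025) treat several outputs. Their guarantees concern the influence of one outlier. Ezzerg et al. (2025) prove regret bounds for Bayesian optimisation when the fraction of outliers vanishes.

A second line obtains optimal or nearly optimal errors without conjugacy. For scalar nonparametric regression, local medians suffice (Du et al., 2018). Regression depth also handles several outputs (Gao, 2020), but no efficient algorithm for it is known. For a fixed high-dimensional Gaussian mean, error $O(\varepsilon\sigma)$ is attained by spectral filtering followed by brute-force search in a small subspace (Diakonikolas et al., 2018, 2023). The closest results to ours are those of Chen et al. (2021, 2022), which use semidefinite programming. The first paper treats online regression with a scalar response. The second, following Schick and Mitter (1994), treats Kalman filtering for stable and observable systems, with bounds that depend on the system and its dimensions.

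**Contributions.** We introduce the *signed RCGP*, a closed form update in which weights may be negative [Proposition 3.1]. Our main result is an oracle inequality for it that is uniform over all GP priors [Theorem 3.2]. The contamination term is $\varepsilon^2\sigma^2$ per observation for Gaussian noise, and $\varepsilon\sigma^2$ for noise with bounded covariance. Both are optimal [Proposition 3.3], and neither depends on the prior mean, the size of the signal or the number of outputs. In particular, the signed RCGP competes with the exact posterior on uncorrupted data [Corollary 4.1]. We know of no earlier polynomial-time method, conjugate or not, with this guarantee. Conversely, we prove that down-weighting by residuals cannot give the oracle inequality, however the weights are chosen [Theorem 3.4].

Several ingredients have precedents. The form of the weight and the first-order shrinkage term come from Altamirano et al. (2024). Scoring outliers by a learned quadratic form is the idea behind quantum entropy scoring (Dong et al., 2019). Enlarging the uncertainty after a surprising observation occurs in expectation propagation for Student-$t$ noise (Jylänki et al., 2011), in quantised control (Brockett and Liberzon, 2000) and in predictively oriented filters (Shen et al., 2026). Our potential function is standard in online regression (Azoury and Warmuth, 2001).

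Section 2 fixes the setting, Section 3 presents the method and its guarantees, and Section 4 gives applications. The proofs are in Appendix A.

## 2 Background

**Gaussian Processes.** We observe $y_1,\dots,y_n\in\mathbb R^p$ at inputs $x_1,\dots,x_n\in\mathcal X$ and wish to learn $f_0:\mathcal X\to\mathbb R^p$. The prior is $q_0=\mathcal{GP}(m,k)$ with $k(x,x')\in\mathbb R^{p\times p}$. We write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space and $K$ for the $np\times np$ Gram matrix. Observations are processed one at a time. Given the current posterior $q_{t-1}=\mathcal{GP}(\mu_{t-1},k_{t-1})$, define the residual, the prediction error and the predictive covariance by

$$r_t=y_t-\mu_{t-1}(x_t),\qquad e_t=f_0(x_t)-\mu_{t-1}(x_t),\qquad S_t=k_{t-1}(x_t,x_t),$$

and let $s_t^2=\operatorname{Tr}S_t$.

**Conjugate Updates.** A generalised Bayesian update (Bissiri et al., 2016) with a quadratic loss has the form

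$$q_t(df)\propto q_{t-1}(df)\exp\big\{\eta_t\big(b_t^\top u-\tfrac12u^\top A_tu\big)\big\},\qquad u=f(x_t)-\mu_{t-1}(x_t).\tag{1}$$

Here $\eta_t>0$ is a learning rate and the symmetric matrix $A_t$ is the weight. Whenever (1) can be normalised, $q_t$ is the GP with

$$\begin{aligned}\mu_t(x)&=\mu_{t-1}(x)+\eta_tk_{t-1}(x,x_t)(I+\eta_tA_tS_t)^{-1}b_t,\\ k_t(x,x')&=k_{t-1}(x,x')-\eta_tk_{t-1}(x,x_t)(I+\eta_tA_tS_t)^{-1}A_tk_{t-1}(x_t,x').\end{aligned}\tag{2}$$

The standard GP has $\eta_t=\sigma^{-2}$, $A_t=I$ and $b_t=r_t$. RCGPs have $0\preceq A_t\preceq I$.

**Contamination.** Let $(\mathcal F_t)$ be a filtration such that $x_t$ is $\mathcal F_{t-1}$-measurable, while $y_t$, the noise $\xi_t$ and the outlier indicator $o_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the variables $o_t$ and $\xi_t$ are independent, and

$$\varepsilon_t:=\mathbb P(o_t=1\mid\mathcal F_{t-1})\le\varepsilon$$

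for a known $\varepsilon\in(0,1/2)$. If $o_t=0$, then $y_t=f_0(x_t)+\xi_t$. If $o_t=1$, the whole vector $y_t$ is arbitrary, and may depend on $f_0$, on the past and on $\xi_t$. The number of outliers $N=\sum_to_t$ satisfies $\mathbb E N\le\varepsilon n$. We consider two models for the noise given $\mathcal F_{t-1}$, with $\sigma>0$ known:

- **(G)** $\xi_t\sim\mathcal N(0,\sigma^2I)$.
- **(H)** $\xi_t$ has mean zero and covariance at most $\sigma^2I$. It may be skewed and heavy-tailed.

To avoid technicalities, we assume that $k(x,x')=\Phi(x)\Phi(x')^\top$ with $\Phi(x)\in\mathbb R^{p\times D}$, and that $\Phi$ and $f_0-m$ are bounded. For a fixed design this is no restriction, since we may take $\mathcal X=\{x_1,\dots,x_n\}$. Neither the method nor the bounds involve $D$.

**The Bias of Fixed Weights.** Assume (G), and let $k\equiv I$, $m=0$ and $f_0\equiv e$. Consider an RCGP with a smooth squared weight $W(y)\le W(0)=1$, and write $\tilde y=y-\sigma^2\nabla\log W(y)$. For clean data, Stein's identity (Stein, 1981) gives $\mathbb E[W\tilde y]=\bar We$, where $\bar W=\mathbb EW$. If a fraction $\varepsilon$ of the observations equals $y$, the error of the posterior mean therefore converges to

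$$\frac{\varepsilon W(y)(\tilde y-e)}{(1-\varepsilon)\bar W+\varepsilon W(y)}.$$

For $y=0$, this has norm at least $\varepsilon|e|$. Even when $e=0$, Stein's identity gives $\mathbb E[W\tilde y^\top y]=\sigma^2p\bar W$, so the supremum of the bias over $y$ is at least $\varepsilon\sigma\sqrt p\,\bar W$.

## 3 Methodology

We first define the update and bound its error. We then show that neither the bound nor the use of negative weights can be avoided.

**The Loss Function.** Fix a scale $\rho\ge\sigma$ and put $L=64/(1-2\varepsilon)$. The noise model determines three further quantities.

| Noise | $\sigma_0$ | $\Delta_t$ | $\kappa$ |
|---|---|---|---|
| (G) | $\sigma$ | $L\sigma(s_t+\varepsilon\sigma)$ | $\varepsilon\sigma^2$ |
| (H) | $0$ | $L\sigma^2$ | $\sigma^2$ |

Dropping the index $t$, let $h=s^2+\Delta$ and $Q=S/h^2$, and define

$$W=\frac1{1+r^\top Qr},\qquad\tilde r=r+2\sigma_0^2WQr,\qquad J=I+2\sigma_0^2WQ-4\sigma_0^2W^2Qrr^\top Q.\tag{3}$$

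Thus $W$ is a squared inverse multi-quadric weight, $\tilde r=r-\sigma_0^2\nabla_r\log W$, and $J$ is the Jacobian of $r\mapsto\tilde r$. The **signed RCGP** is the update (1) with

$$b=2W\tilde r,\qquad A=I-\frac{2W}h\big(\tilde r\tilde r^\top-\sigma_0^2J\big),\qquad\eta=\frac1{L^2(\rho^2+s^2)}.\tag{4}$$

**Proposition 3.1.** *For all data, the update (4) can be normalised. Hence every $q_t$ is a GP, given by (2).*

Computing (4) takes $O(p^2)$ operations, so the total cost is of the same order as for a standard GP.

**Robustness.** Our main result bounds the error of the posterior mean and the posterior variance together.

**Theorem 3.2.** *Assume (G) or (H). For every $n$ and every $f$ with $\|f-m\|_k<\infty$, the signed RCGP satisfies*

$$\mathbb E\sum_{t=1}^n\frac{|e_t|^2+s_t^2}{1+s_t^2/\rho^2}\le L^3\,\mathbb E\Big[\sum_{t=1}^n|f(x_t)-f_0(x_t)|^2+\rho^2\|f-m\|_k^2+\rho^2\log\det\Big(I+\frac K{\rho^2}\Big)\Big]+L^4\kappa\,\mathbb EN.\tag{5}$$

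*Each summand on the left is at least $\frac12\min\{|e_t|^2+s_t^2,\rho^2\}$.*

The bracket has the form of the usual bound for a standard GP on uncorrupted data (Seeger et al., 2008), and the prior mean enters only there. Each outlier costs $L^4\kappa$, whatever its size and whatever the value of $p$.

The left side also limits overconfidence. A round with $|e_t|^2\ge M(\rho^2+s_t^2)$ contributes at least $M\rho^2$. Large errors are therefore discounted only when the posterior itself reports a large variance.

**Optimality.** The next result applies to every method of predicting $f_0(x_t)$ from the past. We again write $e_t$ for its error.

**Proposition 3.3.** *Let $p=1$, and fix any method and any $n$.*

1. *Under (G), and under (H), there are a constant $f_0\in[0,\sigma]$ and an admissible law of the data with $\mathbb E\sum_t\min\{e_t^2,\sigma^2\}\ge\kappa\varepsilon n/8$.*
2. *If $\varepsilon=1/2$ is allowed, there are a constant $f_0\in[0,\rho]$ and an admissible law with $\mathbb E\sum_t\min\{e_t^2,\rho^2\}\ge\rho^2n/8$.*
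3. *Under (G), there are a GP prior and a contamination with the following property when $f_0$ is drawn from the prior. The exact posterior on uncorrupted data has mean squared error at most $2\sigma^2/\varepsilon$ in every round, but $\mathbb Ee_t^2\ge2^t\sigma^2/\varepsilon$.*

For constant functions and a constant kernel, the bracket in (5) is $O(\log n)$. Parts 1 and 2 thus show that the last term of (5) has the optimal order and that the range $\varepsilon<1/2$ is maximal. Part 3 shows that no comparison with the uncorrupted posterior can hold for all GPs without truncating the loss. It is the instability known from filtering with missing data (Sinopoli et al., 2004).

**Negative Weights Are Necessary.** Let $p=1$. Call an update (1) *local* if $\eta_tA_t$ and $\eta_tb_t$ are fixed measurable functions of $(r_t,s_t)$. Call it *monotone* if $A_t\ge0$ always, so that an observation never increases the posterior variance. The filters of Duran-Martin et al. (2024) and Laplante et al. (2025) are local and monotone, as are Kalman filters that clip or reject large residuals.

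Take $k(x,x')=xx'$, $m=0$, $f_0(x)=\theta x$, and Gaussian noise with $\sigma=\rho=1$. The signed RCGP is local, and by Theorem 3.2 it satisfies

$$\mathbb E\sum_{t=1}^n\min\{e_t^2,1\}\le C\,\mathbb E\Big[\theta^2+\log\Big(1+\sum_{t=1}^nx_t^2\Big)+\varepsilon N\Big]\tag{6}$$

with one constant $C$ for all $\varepsilon\le1/4$.

**Theorem 3.4.** *Let $C\ge1$ and $0<\varepsilon<1/(3C)$. No local and monotone update, even one tuned to $\varepsilon$, satisfies (6) for all $n$, all $\theta$, all bounded adaptively chosen inputs and all contaminations of rate at most $\varepsilon$.*

**Interpretation of the Terms.** A large residual means that either the observation or the posterior is wrong. A rule that discards the observation commits to the first explanation. If the posterior is wrong, outliers that agree with it then shrink the variance, while the clean data are ignored. In (4), a large residual instead increases the variance. For $p=1$ under (H), the weight is $A=1-2Wr^2/h$, which equals $1$ at $r=0$ and falls below $-1$ as $|r|\to\infty$. The clean majority can therefore reopen a posterior that has concentrated in the wrong place.

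The weight $W$ measures the residual with $S$ rather than $S^{-1}$, so it inspects the directions in which the posterior can still move. Outliers that push in a common direction keep the variance large there, through the term $-\tilde r\tilde r^\top$. This makes $W$ sensitive to that direction and removes the factor $\sqrt p$.

Finally, $\tilde r$ contains the RCGP shrinkage term, and $J$ is its second-order counterpart. Together they cancel the bias that Gaussian noise would cause in $b$ and $A$. This allows $h$ to be as small as order $\varepsilon\sigma^2$, which improves $\kappa$ from $\sigma^2$ to $\varepsilon\sigma^2$.

## 4 Applications

**Competing with the Uncorrupted Posterior.** Fix the inputs and draw $f_0\sim\mathcal{GP}(m,k)$. Let $\mathcal E_n(\rho)$ be the expected sum of squared one-step prediction errors of the exact posterior, when it receives uncorrupted data with noise $\mathcal N(0,\rho^2I)$. No method does better on such data.

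**Corollary 4.1.** *If the model of Section 2 holds conditionally on $f_0$, then*

$$\mathbb E\sum_{t=1}^n\min\{|e_t|^2+s_t^2,\rho^2\}\le4L^3\mathcal E_n(\rho)+2L^4\kappa\,\mathbb EN.$$

*In particular, under (G) with $\rho=\sigma$, the right side is at most $4L^3\mathcal E_n(\sigma)+2L^4\varepsilon^2\sigma^2n$.*

**Kalman Filtering.** In a linear-Gaussian state-space model with state $Z_t$, the signal $f_0(t)=H_tZ_t$ is a GP. The factor in (1) involves only the current state, so the Kalman prediction step is unchanged. For predicted mean $\hat Z$ and covariance $P$, the measurement step becomes

$$\hat Z\leftarrow\hat Z+\eta PH^\top(I+\eta AS)^{-1}b,\qquad P\leftarrow P-\eta PH^\top(I+\eta AS)^{-1}AHP,$$

where $S=HPH^\top$. Corollary 4.1 applies to every such model, including time-varying, unstable and unobservable ones. Its constants depend on neither the system nor its dimensions. Chen et al. (2022) instead bound an untruncated excess error against an adversary who also sees the future, under assumptions on the system. Neither result implies the other.

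**Multi-Output Nonparametric Regression.** Let $k_0$ be a continuous scalar kernel on a compact set, with $k_0(x,x)\le1$. Suppose its Mercer eigenvalues under a law $\Pi$ satisfy $\lambda_j\le c_0j^{-2\nu}$ for some $\nu>1/2$. Assume that the model of Section 2 holds conditionally on the inputs, and that each $x_t$ has law $\Pi$ and is independent of the earlier data.

**Corollary 4.2.** *Suppose $\sum_{i=1}^p\|f_{0,i}\|_{k_0}^2\le R^2$. Use the prior $\mathcal{GP}(0,\tau^2k_0I)$, where $\tau^2=\rho^2M^{2\nu}/n$ and $M=(nR^2/(p\rho^2))^{1/(2\nu+1)}$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the data, and let $\hat\mu$ and $\hat k$ be the mean and covariance of $q_{T-1}$. Then*

$$\mathbb E\int\min\big\{|\hat\mu(x)-f_0(x)|^2+\operatorname{Tr}\hat k(x,x),\rho^2\big\}\,\Pi(dx)\le C_{\nu,c_0}L^3R^{\frac2{2\nu+1}}\Big(\frac{p\rho^2}n\Big)^{\frac{2\nu}{2\nu+1}}+2L^4\kappa\varepsilon.$$

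With $\rho=\sigma$, the first term is the usual minimax rate for uncorrupted data. Since $|f_0|\le R$, one can also take $\rho=\max\{\sigma,R\}$ and project $\hat\mu(x)$ onto the ball of radius $R$. The untruncated mean squared error is then at most four times the bound. The contamination term remains free of $R$ and $p$.

**Linear Regression and Mean Estimation.** Assume (G), and let $f_0(x)=\beta^\top x$ with $x\in\mathbb R^d$, $|x|\le1$ and $|\beta|\le R$. Take $m=0$, $\rho=\max\{\sigma,R\}$ and $k(x,x')=\rho^2x^\top x'$, and clip predictions to $[-R,R]$. For adaptive inputs and $\varepsilon\le0.499$, Theorem 3.2 bounds the expected cumulative squared error by

$$O\big(\rho^2d\log(1+n)+\varepsilon^2\sigma^2n\big).$$

The cost is $O(d^2)$ per round. For comparison, Chen et al. (2021) obtain $O(\varepsilon^2\log(1/\varepsilon)\sigma^2n)+o(n)$, with high probability and for sub-Gaussian noise.

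For a constant $f_0\in\mathbb R^p$ with $|f_0|\le R$, take $m=0$, $k\equiv R^2I$ and $\rho=\sigma$. The average truncated squared error is then of order $\sigma^2\{p\log(2+nR^2/\sigma^2)/n+\varepsilon^2\}$. A Kalman-type recursion thus reaches the dimension-free error $O(\varepsilon\sigma)$ of Diakonikolas et al. (2018, 2023), with no subspace search.

## 5 Conclusion

In the sense of Theorem 3.2, conjugacy costs only a constant factor in robustness, for any GP prior and any number of outputs. Existing sequential updates miss this guarantee because they never let an observation increase the posterior variance.

**Limitations and future work.** Our constants are large and have not been optimised, and we have not evaluated the method empirically. The bounds hold in expectation and on average over rounds. They do not control the final posterior, which depends on the order of the data. Under (G), the method needs the exact $\sigma$, and its bias depends on the bound $\varepsilon$ supplied. Under (H), fixing $\varepsilon=1/4$ adapts to every smaller rate, because $\kappa$ does not depend on $\varepsilon$. Learning $\sigma$ and the kernel hyperparameters with the same guarantee remains open.

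---

# Supplementary Materials

## Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. Put $\gamma=1-2\varepsilon$, so that $L=64/\gamma\ge64$. Within a single round we drop the index $t$.

Let $f_\theta=m+\Phi\theta$ and $\Phi_t=\Phi(x_t)$. The prior corresponds to $\theta\sim\mathcal N(0,I_D)$, and $q_t$ corresponds to $\mathcal N(\theta_t,V_t^{-1})$. Here $\theta_0=0$, $V_0=I$ and

$$V_t=V_{t-1}+\eta_t\Phi_t^\top A_t\Phi_t,\qquad\theta_t=\theta_{t-1}+\eta_tV_t^{-1}\Phi_t^\top b_t.$$

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 3.1

Under both noise models, $h\le L(\sigma^2+s^2)$. With $\zeta=\sigma_0^2\operatorname{Tr}Q=\sigma_0^2s^2/h^2$, the definitions give

$$S\preceq s^2I\preceq hI,\qquad\eta h\le\frac1L,\qquad\frac{\varepsilon\sigma_0^2}h\le\frac1L,\qquad\frac{\sigma_0^2s}h\le\frac{\sigma_0}L,\qquad\zeta\le\frac1{L^2}.\tag{7}$$

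We also have $\sigma_0^2Q\preceq\zeta I$, $WQrr^\top Q\preceq Q$ and $S^{1/2}\tilde r=(I+2\sigma_0^2WQ)S^{1/2}r$. Hence

$$0\preceq J\preceq2I,\qquad\tilde r^\top S\tilde r\le(1+2\zeta)^2r^\top Sr\le(1+5\zeta)\,r^\top Sr.\tag{8}$$

**Lemma A.1.** *Let $B=S^{1/2}AS^{1/2}$ and $\chi=Wr^\top Sr$. For every $r$, we have $\chi\le h^2$, $\eta B\succeq-I/2$ and*

$$\Lambda:=\eta\big(\|B\|_F^2+2b^\top Sb\big)\le2s^2/L^2+32\eta\chi.$$

*Proof.* The first claim holds because $\chi=h^2(1-W)$. Write $B=B_+-B_-$ with the positive semidefinite matrices

$$B_+=S^{1/2}\big(I+2\sigma_0^2WJ/h\big)S^{1/2},\qquad B_-=(2W/h)\,S^{1/2}\tilde r\tilde r^\top S^{1/2}.$$

By (7) and (8),

$$\operatorname{Tr}B_+\le s^2+4\sigma_0^2s^2/h\le s(s+\sigma),\qquad\operatorname{Tr}B_-\le4\chi/h\le4h.$$

Thus $\eta B\succeq-(4/L)I\succeq-I/2$. Since $\operatorname{Tr}(B_+B_-)\ge0$,

$$\|B\|_F^2\le(\operatorname{Tr}B_+)^2+(\operatorname{Tr}B_-)^2\le2s^2(s^2+\sigma^2)+16\chi.$$

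Finally, $b^\top Sb=4W^2\tilde r^\top S\tilde r\le8\chi$ and $\eta(s^2+\sigma^2)\le L^{-2}$. ∎

Suppose $V_{t-1}\succ0$. Since $S=\Phi_tV_{t-1}^{-1}\Phi_t^\top$, the matrix $V_{t-1}^{-1/2}\Phi_t^\top A\Phi_tV_{t-1}^{-1/2}$ has the same non-zero eigenvalues as $B$. Lemma A.1 gives $V_t\succeq V_{t-1}/2\succ0$. By induction every update can be normalised, and (2) follows from the Woodbury identity. ∎

Lemma A.1 bounds $\|B\|_F$ and $b^\top Sb$ uniformly in $r$. By the same induction, $V_t$, $V_t^{-1}$ and $\theta_t$ are bounded for each fixed $t$. This justifies the expectations taken below.

### A.2 The Gain from One Observation

For $z\in\mathbb R^p$, define the gain

$$g(z)=2b^\top z-z^\top Az+\operatorname{Tr}(AS).$$

The next lemma shows that a clean observation gains about $|z|^2+s^2$, while an outlier loses about the same amount at worst. This is the source of the threshold $1/2$.

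**Lemma A.2.** *Fix $S$, $e$ and $z$, and let $\delta=z-e$.*

1. *For every $r$, we have $A\preceq(1+4\sigma_0^2/h)I$ and*
$$g(z)\ge-(|z|^2+s^2)-3\Delta-4\sigma_0^2|z|^2/h.$$
2. *If $r=e+\xi$, where $\xi$ follows the assumed noise model, then $\mathbb EA\preceq I$ and*
$$\mathbb Eg(z)\ge(1-2/L)(|z|^2+s^2)-5|\delta|^2.$$

*Proof.* Substituting (4) and completing the square gives

$$g(z)=2hW\Big[\Big(1+\frac{\tilde r^\top z}h\Big)^2-\big(1+\tilde r^\top Q\tilde r\big)\Big]-\frac{2\sigma_0^2W}h\big(z^\top Jz-\operatorname{Tr}(JS)\big)-|z|^2+s^2.\tag{9}$$

*Part 1.* The bound on $A$ follows from (8). In (9), drop the non-negative square and the non-negative trace. By (8), $W(1+\tilde r^\top Q\tilde r)\le1+5\zeta$, so

$$g(z)\ge-2h-10h\zeta-4\sigma_0^2|z|^2/h-|z|^2+s^2.$$

It remains to use $2h=2s^2+2\Delta$ and $10h\zeta\le10\sigma_0s/L\le\Delta$.

*Part 2.* We use the identity $2e^\top z-|e|^2=|z|^2-|\delta|^2$, together with

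$$\frac{(1+a)^2}{1+c}-1=2a-c+\frac{(a-c)^2}{1+c}\ge2a-c\qquad(a\in\mathbb R,\ c\ge0).\tag{10}$$

Under (H), we have $\sigma_0=0$, $\tilde r=r$ and $A\preceq I$. Apply (10) to (9) with $a=r^\top z/h$ and $c=r^\top Qr$:

$$g(z)\ge4r^\top z-2r^\top Sr/h-|z|^2+s^2.$$

Since $h\ge L\sigma^2$, we have $\mathbb E[r^\top Sr]/h\le|e|^2+s^2/L$. Therefore

$$\mathbb Eg(z)\ge|z|^2-2|\delta|^2+(1-2/L)s^2.$$

Under (G), Stein's identity states that $\mathbb E[r_iF-\sigma^2\partial_iF]=e_i\,\mathbb EF$ for smooth $F$ such that $F$ and $\nabla F$ grow polynomially. Here and in the next display, subscripts denote coordinates. Apply it first to $F=W$ and then to $F=W\tilde r_j$. With $\bar W=\mathbb EW$, this gives

$$\mathbb E[W\tilde r_j]=\bar We_j,\qquad\mathbb E\big[W(\tilde r_i\tilde r_j-\sigma^2J_{ij})\big]=\bar We_ie_j.$$

Thus $\mathbb Eb=2\bar We$ and $\mathbb EA=I-2\bar Wee^\top/h\preceq I$. Now put $a=e^\top z/h$, $c=e^\top Qe$ and $\omega=\bar W(1+c)$. By (10) and $hc\le|e|^2$,

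$$\mathbb Eg(z)=2h\omega\Big[\frac{(1+a)^2}{1+c}-1\Big]-|z|^2+s^2\ge2\omega\big(|z|^2-|\delta|^2\big)-|z|^2+s^2.$$

Jensen's inequality gives $\bar W\ge1/(1+c+\zeta)$, so $\omega\ge1-\zeta$. Also $c\le2r^\top Qr+2\xi^\top Q\xi$, so $W(1+c)\le2+2\xi^\top Q\xi$ and $\omega\le2+2\zeta$. The claim follows from $\zeta\le L^{-2}$. ∎

### A.3 Proof of Theorem 3.2

Choose $\theta$ with $f=f_\theta$ and $|\theta|=\|f-m\|_k$. Let

$$\Psi_t=(\theta-\theta_t)^\top V_t(\theta-\theta_t)-\log\det V_t.$$

Up to an additive constant, $\Psi_t=-2\log q_t(\theta)$. Put $z_t=f(x_t)-\mu_{t-1}(x_t)$ and $\delta_t=z_t-e_t=f(x_t)-f_0(x_t)$.

**One Round.** The normalising constant in (1) is a Gaussian integral over $u\sim\mathcal N(0,S)$. Evaluating it gives

$$\Psi_{t-1}-\Psi_t=\eta(2b^\top z-z^\top Az)+\log\det(I+\eta B)-\eta^2b^\top S^{1/2}(I+\eta B)^{-1}S^{1/2}b.$$

We have $\eta B\succeq-I/2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Hence

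$$\Psi_{t-1}-\Psi_t\ge\eta\,\big(g(z)-\Lambda\big).\tag{11}$$

Condition on $\mathcal F_{t-1}$, which fixes $S$, $e$, $z$ and $\eta$. For a clean observation, $\mathbb E\chi\le s^2(|e|^2+\sigma^2)$. Using $|e|^2\le2|z|^2+2|\delta|^2$ and $L\ge64$, we get

$$32\eta\,\mathbb E\chi\le\frac{32(|e|^2+s^2)}{L^2}\le\frac{|z|^2+|\delta|^2+s^2}L.$$

Since $o_t$ and $\xi_t$ are conditionally independent, Lemmas A.1 and A.2 yield

$$\mathbb E\big[g(z)-\Lambda\mid\mathcal F_{t-1},o_t=0\big]\ge(1-4/L)(|z|^2+s^2)-6|\delta|^2.$$

For an outlier, $32\eta\chi\le32\eta h^2\le32s^2/L+\Delta/2$. So, whatever its value,

$$g(z)-\Lambda\ge-(1+33/L)(|z|^2+s^2)-4\Delta-4\sigma_0^2|z|^2/h.$$

Average these two bounds with weights $1-\varepsilon_t$ and $\varepsilon_t$. Since $\varepsilon_t\le1/2$ and $\varepsilon_t\sigma_0^2/h\le1/L$,

$$\mathbb E\big[g(z)-\Lambda\mid\mathcal F_{t-1}\big]\ge(\gamma-25/L)(|z|^2+s^2)-6|\delta|^2-4\varepsilon_t\Delta.$$

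Next, $4\varepsilon_t\Delta\le s^2/L+5L^3\kappa\varepsilon_t$. This is immediate under (H). Under (G), it follows from $4L\varepsilon_t\sigma s\le s^2/L+4L^3\varepsilon_t^2\sigma^2$. We also have $\gamma-26/L\ge\gamma/2$ and $|z|^2\ge|e|^2/2-|\delta|^2$. Combining these facts with (11) gives

$$\mathbb E[\Psi_{t-1}-\Psi_t\mid\mathcal F_{t-1}]\ge\eta_t\Big[\frac\gamma4\big(|e_t|^2+s_t^2\big)-7|\delta_t|^2-5L^3\kappa\varepsilon_t\Big].\tag{12}$$

**The Log-Determinant.** Let $U_t=I+\rho^{-2}\sum_{i\le t}\Phi_i^\top\Phi_i$, which is $\mathcal F_{t-1}$-measurable. The bounds on $A$ in Lemma A.2, together with (7), give

$$\mathbb E[V_t-V_{t-1}\mid\mathcal F_{t-1}]\preceq\eta_t(1+4/L)\Phi_t^\top\Phi_t\preceq U_t-U_{t-1}.$$

Use $V_{t-1}\succ0$, $U_t\succeq U_{t-1}$ and $1-x\le-\log x$ to obtain

$$\begin{aligned}\mathbb E\big[\operatorname{Tr}(U_t^{-1}V_t)\mid\mathcal F_{t-1}\big]&\le\operatorname{Tr}(U_t^{-1}V_{t-1})+\operatorname{Tr}(I-U_t^{-1}U_{t-1})\\&\le\operatorname{Tr}(U_{t-1}^{-1}V_{t-1})+\log\det U_t-\log\det U_{t-1}.\end{aligned}$$

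Summing over $t$ shows that $\mathbb E\operatorname{Tr}(U_n^{-1}V_n)-D\le\mathbb E\log\det U_n$. Since $\log\det(U_n^{-1}V_n)\le\operatorname{Tr}(U_n^{-1}V_n)-D$,

$$\mathbb E\log\det V_n\le2\,\mathbb E\log\det U_n=2\,\mathbb E\log\det(I+K/\rho^2).\tag{13}$$

**Summing over Rounds.** We have $\Psi_0=|\theta|^2$, $-\Psi_n\le\log\det V_n$ and $\mathbb E\sum_t\varepsilon_t=\mathbb EN$. Sum (12), bound $\eta_t$ by $1/(L^2\rho^2)$ in the negative terms, and apply (13). Multiplying by $4L^2\rho^2/\gamma$ shows that the left side of (5) is at most

$$\frac4\gamma\,\mathbb E\Big[L^2\rho^2|\theta|^2+2L^2\rho^2\log\det(I+K/\rho^2)+7\sum_t|\delta_t|^2+5L^3\kappa N\Big].$$

As $4/\gamma=L/16$, this proves (5). For the last claim, put $v=|e_t|^2+s_t^2$. The $t$-th summand is at least $v/(1+v/\rho^2)\ge\frac12\min\{v,\rho^2\}$. ∎

### A.4 Proof of Proposition 3.3

We use the standard two-point argument (Chen et al., 2018). If $\mathrm{TV}(P_0,P_1)\le\varepsilon/(1-\varepsilon)$, then $(1-\varepsilon)\max\{P_0,P_1\}$ has mass at most one. Completing it to a probability measure gives a law that is an $\varepsilon$-contamination of both $P_0$ and $P_1$. If their means are at distance $\ell$, every prediction is at least $\ell/2$ away from one of them. Averaged over the two models, the squared error truncated at any level of at least $\ell^2$ is therefore at least $\ell^2/8$ per round.

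For part 1 under (G), take $\mathcal N(0,\sigma^2)$ and $\mathcal N(\varepsilon\sigma,\sigma^2)$. Under (H), take the point mass at $0$ and the law with mass $1-\varepsilon$ at $0$ and mass $\varepsilon$ at $\sigma/\sqrt\varepsilon$. In both cases the total variation distance is at most $\varepsilon$ and $\ell^2=\kappa\varepsilon$.

For part 2, the condition on the total variation distance always holds. Take $\mathcal N(0,\sigma^2)$ and $\mathcal N(\rho,\sigma^2)$.

For part 3, let $f_0(x_t)=\sigma(2/\varepsilon)^{t/2}\theta$ with $\theta\sim\mathcal N(0,1)$. On uncorrupted data, the predictive variance is

$$\frac{\sigma^2(2/\varepsilon)^t}{1+\sum_{i=1}^{t-1}(2/\varepsilon)^i}\le\frac{2\sigma^2}\varepsilon.$$

Replace each observation by $0$ independently with probability $\varepsilon$. With probability $\varepsilon^{t-1}$, and independently of $\theta$, all of the first $t-1$ observations are replaced. Hence $\mathbb Ee_t^2\ge\varepsilon^{t-1}\sigma^2(2/\varepsilon)^t=2^t\sigma^2/\varepsilon$. ∎

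### A.5 Proof of Theorem 3.4

Suppose that a local and monotone update satisfies (6). All inputs below are positive. The posterior of the slope is $\mathcal N(\theta_t,v_t)$, with $\theta_0=0$, $v_0=1$ and $s_t=x_t\sqrt{v_{t-1}}$. By (2), there are measurable functions $\psi$ and $a\ge0$ such that

$$\theta_t-\theta_{t-1}=\sqrt{v_{t-1}}\,\psi(r_t,s_t),\qquad v_t=\frac{v_{t-1}}{1+a(r_t,s_t)}.$$

**Step 1: The Mean Moves Slowly.** Fix $r\in\mathbb R$ and $s\in(0,\varepsilon]$. Take $\theta=0$, $n=2$, $x_1=s$ and $x_2=\varepsilon$. Replace $y_1$ by $r$ with probability $\varepsilon$, and never replace $y_2$. Then (6) gives

$$\varepsilon\min\{\varepsilon^2\psi(r,s)^2,1\}\le3C\varepsilon^2<\varepsilon.$$

Hence $|\psi(r,s)|\le1/\varepsilon$ for all $r$ and all $s\in(0,\varepsilon]$.

**Step 2: Some Residual Shrinks the Variance.** Suppose that $a(r,\varepsilon)=0$ for all $r$. Take $\theta=1$, $x_t\equiv\varepsilon$ and no outliers. Then $v_t\equiv1$ and

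$$e_{t+1}=e_t-\varepsilon\,\psi(e_t+\xi_t,\varepsilon).$$

If $\psi(\cdot,\varepsilon)=0$ almost everywhere, then $e_t\equiv\varepsilon$ almost surely. Otherwise, there is $c\in(0,1)$ such that $\mathbb P(\varepsilon|\psi(e+\xi,\varepsilon)|\ge c)\ge c$ for all $|e|\le1$. Treating $|e_t|\le1$ and $|e_t|>1$ separately then gives

$$\mathbb E\big[\min\{e_t^2,1\}+\min\{e_{t+1}^2,1\}\big]\ge c^3/4.$$

In both cases the left side of (6) grows linearly in $n$, while the right side grows logarithmically. So there is an $r_0$ with $a_0:=a(r_0,\varepsilon)>0$.

**Step 3: Outliers Freeze the Posterior.** Choose $0<\alpha\le1/(8C)$ with $(1+\alpha)^2\le1+a_0$. Use the inputs

$$x_1=\varepsilon,\qquad x_{t+1}=\min\big\{(1+\alpha)x_t,\ \varepsilon/\sqrt{v_t}\big\}.$$

Independently with probability $\varepsilon$, replace $y_t$ by the value that makes $r_t=r_0$. By construction $s_t\le\varepsilon$. Since $v_t$ is non-increasing, $x_t$ is non-decreasing.

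If round $t\ge2$ is an outlier, then $x_{t+1}\ge(1+\alpha)x_{t-1}$. Indeed, either $x_t=(1+\alpha)x_{t-1}$ or $s_t=\varepsilon$. In the second case $\varepsilon/\sqrt{v_t}=x_t\sqrt{1+a_0}$, so $x_{t+1}=(1+\alpha)x_t$. Applying this to the even rounds gives

$$\mathbb E\frac1{x_{2j+2}}\le\mathbb E\frac1{x_{2j+1}}\le\frac1\varepsilon\Big(1-\frac{\varepsilon\alpha}{1+\alpha}\Big)^j.$$

By Step 1, $|\theta_t-\theta_{t-1}|\le\sqrt{v_{t-1}}/\varepsilon\le1/x_t$. Therefore, whatever the true slope,

$$\mathbb E\sup_t|\theta_t|\le Z:=\frac{2(1+\alpha)}{\alpha\varepsilon^2}.$$

Take $\theta=2Z+1/\varepsilon$. By Markov's inequality, with probability at least $1/2$ we have $e_t=x_t(\theta-\theta_{t-1})\ge1$ for all $t$. Since $x_t\le(1+\alpha)^n$ for $t\le n$, inequality (6) yields

$$\frac n2\le C\big(\theta^2+\log(1+n)+2\alpha n+\varepsilon^2n\big)\le C\theta^2+C\log(1+n)+\Big(\frac14+\frac19\Big)n.$$

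This is false for large $n$. ∎

### A.6 Proofs of Corollaries 4.1 and 4.2

**Corollary 4.1.** Condition on $f_0$, and let $\mathbf u$ stack the vectors $f_0(x_t)-m(x_t)$. The minimum over $f$ of the first two terms in the bracket of (5) is $\rho^2\mathbf u^\top(K+\rho^2I)^{-1}\mathbf u$. As $\mathbf u\sim\mathcal N(0,K)$, its expectation is

$$\rho^2\operatorname{Tr}\big(K(K+\rho^2I)^{-1}\big)\le\rho^2\log\det(I+K/\rho^2).$$

Let $\bar S_t$ be the predictive covariance of $f_0(x_t)$ under the exact posterior with noise level $\rho$. Taking Schur complements successively gives

$$\rho^2\log\det(I+K/\rho^2)=\rho^2\sum_t\log\det(I+\bar S_t/\rho^2)\le\sum_t\operatorname{Tr}\bar S_t=\mathcal E_n(\rho).$$

The bracket thus has expectation at most $2\mathcal E_n(\rho)$, and Theorem 3.2 gives the result. ∎

**Corollary 4.2.** Apply Theorem 3.2 conditionally on the inputs, with $f=f_0$. Restricting $f_0$ to the inputs does not increase its norm, so

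$$\rho^2\|f_0\|_k^2\le\rho^2R^2/\tau^2=p\rho^2M.$$

Mercer's expansion and the concavity of $\log\det$ give, as in Seeger et al. (2008),

$$\mathbb E\log\det(I+K/\rho^2)\le p\sum_{j\ge1}\log\Big(1+\frac{n\tau^2\lambda_j}{\rho^2}\Big)\le pM\int_0^\infty\log(1+c_0u^{-2\nu})\,du.$$

The integral is finite because $\nu>1/2$. Since $x_t$ is independent of $q_{t-1}$, the left side of the corollary equals

$$\frac1n\,\mathbb E\sum_{t=1}^n\min\{|e_t|^2+s_t^2,\rho^2\}.$$

The result follows from $\mathbb EN\le\varepsilon n$ and $p\rho^2M/n=R^{2/(2\nu+1)}(p\rho^2/n)^{2\nu/(2\nu+1)}$. ∎
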